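# Privacy from Sampling Alone: Entropic Risk Minimizers and Logit Equilibria of Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Thakurta (2014) learn privately over the simplex by solving an entropy-regularized problem and sampling coordinates from its solution. We ask how much such samples really reveal, and which property of the problem protects them.

For smooth convex generalized linear losses, $n$ records and regularization $1\le\lambda\le(n-1)/2$, the worst-case privacy loss of one sample is $\Theta(\sqrt n/\lambda^{3/2})$. Its expected loss is only $O(1/\lambda^2)$. With retuned parameters, their algorithm therefore matches private Frank–Wolfe methods up to logarithmic factors.

The property responsible is monotonicity, and this leads to our main result. Consider a monotone game with $n$ players, each having at most $k$ available actions and influence at most $\gamma$ on the others' costs. For $\epsilon\le1\le\log(1/\delta)\le n$, actions drawn from the exact logit equilibrium at a suitable temperature are jointly $(\epsilon,\delta)$-differentially private. Each player's expected regret is $O(\gamma\sqrt{n\log(1/\delta)}\log k/\epsilon)$. When action sets may depend on types and $e^{-cn}\le\delta\le n^{-3}$, this is optimal among all mechanisms up to a constant, as long as it is below the trivial bound $O(\gamma n)$. In congestion games with nondecreasing Lipschitz latencies, the temperature needed depends on neither the number of players nor the number of facilities.

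## 1. Introduction

Jain and Thakurta (2014) proposed an unusual private learner over the simplex. It computes the entropy-regularized empirical risk minimizer $\widehat\theta$, treats it as a probability distribution, and releases the average of $m$ basis vectors drawn from it. Nothing is perturbed.

For a linear loss, each draw is the exponential mechanism (McSherry & Talwar, 2007). For a nonlinear loss there is feedback: changing one record moves $\widehat\theta$, and this changes the gradients of all the other records. Their proof bounds the feedback in the worst case. It charges $O(1/\lambda+n/\lambda^2)$ for every draw and arrives at an excess risk of order $n^{-1/3}$.

*Does the feedback really have to be paid for on every draw?* We show that it does not, provided the feedback is monotone. It then contributes nothing to the bound on the expected privacy loss. It enters only through the tail, which is paid for once.

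This matters most when there is one simplex per person. The entropic fixed point is then the *logit equilibrium* of a game (McKelvey & Palfrey, 1995), and sampling from it is simply playing the game. Our question becomes whether logit play already hides each player's type from all the other players together.

**Contributions.** Write $\Lambda=\log(1/\delta)$, and assume $\epsilon\le1\le\Lambda$.

1. **The original sampler (Theorems 1–3).** For smooth convex generalized linear losses, we find the worst-case privacy loss of one draw up to a constant, for $1\le\lambda\le(n-1)/2$. Retuning $\lambda$ and $m$ gives excess risk $\widetilde O(n^{-1/2}+(n\epsilon)^{-2/3})$. This rate is known for other algorithms. What is new is that the 2014 algorithm attains it.

2. **Monotone games (Theorems 4–6).** For $\Lambda\le n$, logit play is jointly private at temperature $\Theta(\gamma\sqrt{n\Lambda}/\epsilon)$, with expected regret $O(\gamma\sqrt{n\Lambda}\log k/\epsilon)$. The bound does not involve the number of types or the total number of actions. For $3\log n\le\Lambda\le10^{-4}n$ and type-dependent action sets, we prove a matching lower bound for all mechanisms, capped at order $\gamma n$.

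3. **Congestion games (Theorem 7).** Suppose latencies are nondecreasing and $\sigma$-Lipschitz, and each action uses at most $r$ facilities. Then temperature $9r\sigma\Lambda/\epsilon^2$ suffices, whatever the size of the game.

**Related work on equilibria.** Kearns et al. (2015) study joint differential privacy for equilibria. They show that a private *Nash* equilibrium gives an approximately truthful mediator that need not verify types.

For general large games they compute only *correlated* equilibria. Their error is of order $\gamma\sqrt n/\epsilon$ times a polynomial in $k$, or, by an inefficient method, times a polylogarithm in $k$ and the number of types. They also prove a lower bound for large games.

For Nash equilibria they treat congestion games, following Rogers and Roth (2014), and do not need monotone latencies. With $\sigma=O(1/n)$ and fixed privacy parameters, their error is $\widetilde O(n^{-1/3})$ times a polynomial in the number of facilities. For nondecreasing latencies, ours is $\widetilde O(rn^{-1/2})$, where the notation hides logarithms of $n$ and $k$.

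Cummings et al. (2015) compute private Nash equilibria of aggregative games without assuming monotonicity. Their error and running time grow with the dimension of the aggregator, and their bounds can be better than ours when that dimension is small. We know of no earlier jointly private Nash guarantee for monotone games that is free of such a dimension.

**Related work on sampling.** The rate in Theorem 3 was obtained, up to logarithms, by Frank–Wolfe methods (Talwar et al., 2015; Asi et al., 2021). Hsu et al. (2013) and González et al. (2024) sample from multiplicative-weights iterates. Each such iterate is an explicit function of earlier private samples, so there is no fixed point to analyze. Other noise-free mechanisms appear in Wang et al. (2015) and Boedihardjo et al. (2022).

**Borrowed ideas.** Stability through symmetrized relative entropy appears in Bousquet and Elisseeff (2002). Pairing two equilibria against a monotone map is the usual uniqueness argument (Lasry & Lions, 2007; Hofbauer & Sandholm, 2009). Lemma 1 is a Bernstein form of advanced composition (Dwork et al., 2010), in the spirit of Bun et al. (2018). Lemma 2 extends a finite-difference argument of González et al. (2024) from gradients to monotone maps. Passing from mixed to pure profiles by concentration goes back to Kalai (2004). The lower bound combines two techniques of Steinke and Ullman (2016; 2017).

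Sections 3 and 4 state the results, and the appendices prove them.

## 2. Background and Notation

Throughout, $0<\epsilon\le1$ and $\Lambda=\log(1/\delta)\ge1$. Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ for every event $S$, and likewise with $P$ and $Q$ exchanged. An algorithm is $(\epsilon,\delta)$-differentially private if its output distributions are $(\epsilon,\delta)$-close whenever its inputs differ in one record.

For $P,Q$ with the same finite support, let
$$
J(P,Q)=\sum_j(P_j-Q_j)\log\frac{P_j}{Q_j},\qquad D_\infty(P,Q)=\max_j\Big|\log\frac{P_j}{Q_j}\Big|.
$$
Pinsker's inequality gives $J(P,Q)\ge\|P-Q\|_1^2$.

Let $\operatorname{sm}(g)$ be the distribution with weights proportional to $e^{-g_j}$. If $P=\operatorname{sm}(g/\tau)$ and $Q=\operatorname{sm}(g'/\tau)$, then
$$
\tau J(P,Q)=-\langle g-g',P-Q\rangle,\qquad \tau D_\infty(P,Q)\le2\|g-g'\|_\infty. \tag{1}
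$$
The first relation holds because the normalizing constants cancel against $\sum_j(P_j-Q_j)=0$. The second holds because their logarithms differ by at most $\|g-g'\|_\infty/\tau$.

In the next lemma the bound on $J$ is summed over the draws, while the bound on $D_\infty$ is not.

**Lemma 1.** *Let $P=\prod_iP_i$ and $Q=\prod_iQ_i$ be finite products, where $P_i,Q_i$ have the same finite support. Then $P$ and $Q$ are $(\epsilon,\delta)$-close if*
$$
\sum_iJ(P_i,Q_i)\le\frac{\epsilon^2}{18\Lambda}\qquad\text{and}\qquad\max_iD_\infty(P_i,Q_i)\le\frac{\epsilon}{2\Lambda}.
$$

## 3. Private ERM over the Simplex

The records are $(x_i,y_i)$, $i\in[n]$, with $x_i\in\mathbb R^p$ and $\|x_i\|_\infty\le R$. The loss $\ell(\cdot;y)$ is convex and $L$-Lipschitz, and its derivative is $L_g$-Lipschitz. The algorithm of Jain and Thakurta computes
$$
\widehat\theta=\arg\min_{\theta\in\Delta}\ \frac1n\sum_{i=1}^n\ell(\langle x_i,\theta\rangle;y_i)+\frac\lambda n\sum_{j=1}^p\theta_j\log\theta_j .
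$$
It then draws $a_1,\dots,a_m$ independently from $\widehat\theta$ and outputs $\theta_{priv}=\frac1m\sum_se_{a_s}$.

**Theorem 1 (Privacy guarantee).** *The minimizers $\widehat\theta,\widehat\theta'$ on neighboring data sets satisfy*
$$
J(\widehat\theta,\widehat\theta')\le\Big(\frac{2LR}\lambda\Big)^2,\qquad
D_\infty(\widehat\theta,\widehat\theta')\le b:=\frac{2LR}{\lambda}\Bigg(2+\sqrt{\frac{nL_gR^2}\lambda}\Bigg).
$$
*Hence $\theta_{priv}$ is $(\epsilon,\delta)$-differentially private if $b\le\epsilon/(2\Lambda)$ and $m\le\epsilon^2\lambda^2/(72(LR)^2\Lambda)$.*

The original bound on $D_\infty$ is the same expression without the square root. The square root cannot be improved.

**Theorem 2 (Tightness for one sample).** *Let $N=\lfloor(n-1)/2\rfloor$ and $1\le\lambda\le N$. For the Huber loss, with $L=L_g=R=1$ and $p=4$, there are neighboring data sets with*
$$
D_\infty(\widehat\theta,\widehat\theta')\ge\frac1{4\lambda}\sqrt{\frac N\lambda}.
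$$

Now let the records be i.i.d., and let $\mathcal R(\theta)=\mathbb E\,\ell(\langle x,\theta\rangle;y)$.

**Theorem 3 (Utility guarantee).** *Suppose $LR\le1$, $L_gR^2\le1$, $p\ge3$ and $n\epsilon\ge12\Lambda$. Set*
$$
\lambda=\max\Big\{(144n\Lambda^2/\epsilon^2)^{1/3},\ \sqrt{n/\log p}\Big\},\qquad m=\Big\lfloor\frac{\epsilon^2\lambda^2}{72\Lambda}\Big\rfloor .
$$
*Then $\theta_{priv}$ is $(\epsilon,\delta)$-differentially private, and*
$$
\mathbb E\,\mathcal R(\theta_{priv})-\min_{\theta\in\Delta}\mathcal R(\theta)=O\Bigg(\sqrt{\frac{\log p}n}+\Big(\frac\Lambda{n\epsilon}\Big)^{2/3}\log p\Bigg).
$$

## 4. Private Equilibria of Monotone Games

### 4.1. Problem Formulation

There are $n$ players and a finite set $\mathcal A$ of actions, of any size. Player $i$ has a private type $t_i$. It determines her nonempty set of available actions $A_{t_i}\subseteq\mathcal A$, with $|A_{t_i}|\le k$ and $k\ge2$. It also determines her cost $c_i(a)$ for $a\in\mathcal A^n$. Other players' types affect her only through their actions.

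Her regret at a profile $a$ is
$$
\operatorname{Reg}_i(a)=c_i(a)-\min_{j\in A_{t_i}}c_i(j,a_{-i}).
$$
The profile is an $\alpha$-approximate pure Nash equilibrium if every regret is at most $\alpha$.

A mechanism maps a type profile to a random profile of available actions. It is *jointly $(\epsilon,\delta)$-differentially private* if, for each $i$, changing $t_i$ leaves the distributions of $a_{-i}$ $(\epsilon,\delta)$-close.

A mixed profile $z=(z_1,\dots,z_n)$ is *feasible* if each $z_i$ is supported on $A_{t_i}$. We consider two kinds of games. Each assigns to player $i$ a cost vector $G_i(z)$.

**(a) Large games.** Changing one other player's action changes $c_i$ by at most $\gamma$. Here $G_{ij}(z)=\mathbb E_{a_{-i}\sim z_{-i}}c_i(j,a_{-i})$.

**(b) Monotone population games.** The cost is $c_i(a)=h(t_i,a_i)+F_{a_i}(\sum_le_{a_l})$, where $h$ is arbitrary and $F:n\Delta(\mathcal A)\to\mathbb R^{\mathcal A}$ satisfies
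$$
\langle F(y)-F(y'),y-y'\rangle\ge0,\qquad\|F(y)-F(y')\|_\infty\le\tfrac\gamma2\|y-y'\|_1 .
$$
Here $G_i(z)=h(t_i,\cdot)+F(\sum_lz_l)$.

In both cases, for a fixed type $t_i$ and any mixed profiles,
$$
\|G_i(z)-G_i(z')\|_\infty\le\frac\gamma2\sum_l\|z_l-z_l'\|_1. \tag{2}
$$
In case (a) this follows by coupling the players one at a time.

For $\kappa\ge0$, the game is *$\kappa$-monotone* if, for every type profile and all feasible $z,z'$,
$$
\sum_i\langle G_i(z)-G_i(z'),z_i-z_i'\rangle\ge-\kappa\sum_i\|z_i-z_i'\|_1^2. \tag{3}
$$
Games of kind (b) are $0$-monotone. A game of kind (a) with costs $h(t_i,a_i)+\sum_{l\ne i}K_{il}(a_i,a_l)$ is $\kappa$-monotone if the block matrix $K$, with zero diagonal blocks, satisfies $\frac12(K+K^\top)\succeq-\kappa I$. In particular, pairwise zero-sum games are $0$-monotone.

**Logit play.** At temperature $\tau>0$, find a feasible $z$ with
$$
z_i=\operatorname{sm}\big(G_i(z)|_{A_{t_i}}/\tau\big)\quad\text{for all }i.
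$$
Then draw $a_i\sim z_i$ independently.

Such a $z$ exists by Brouwer's theorem. It is unique if $\tau>\kappa$. Indeed, for two solutions, (1), (3) and Pinsker's inequality give $\tau\sum_iJ(z_i,z_i')\le\kappa\sum_iJ(z_i,z_i')$.

### 4.2. Privacy and Utility

**Theorem 4 (Privacy guarantee).** *Let the game be $\kappa$-monotone and of kind (a) or (b), and let $\Lambda\le n$. Logit play is jointly $(\epsilon,\delta)$-differentially private whenever*
$$
\tau\ge\tau_0:=\max\Big\{2\kappa,\ \frac{9\gamma\sqrt{n\Lambda}}\epsilon\Big\}.
$$

Applying advanced composition to the worst-case bound in our proof would require a temperature of order $\gamma n^{3/4}$. The improvement to $\gamma\sqrt n$ comes from Lemma 1.

**Theorem 5 (Utility guarantee).** *In a game of kind (a) or (b), logit play at any $\tau>0$ satisfies, for every $i$,*
$$
\mathbb E\operatorname{Reg}_i(a)\le\tau\log k+\gamma\sqrt n\Big(10+\sqrt{\tfrac12\log k}\Big).
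$$
*With probability at least $1-\beta$, the profile $a$ is an $\alpha$-approximate pure Nash equilibrium for*
$$
\alpha=\tau\log\frac{2nk}\beta+\gamma\sqrt n\Big(10+\sqrt{2\log\tfrac{4nk}\beta}\Big).
$$

At $\tau=\tau_0$, the expected regret is thus $O\big((\kappa+\gamma\sqrt{n\Lambda}/\epsilon)\log k\big)$. A failure of monotonicity of size $\kappa\le\gamma\sqrt n$ does not change the bound.

### 4.3. Lower Bound

**Theorem 6 (Optimality).** *There is an absolute constant $c>0$ with the following property. Let $n,k\ge2$, $\gamma>0$ and $3\log n\le\Lambda\le10^{-4}n$. There is a $0$-monotone game, of both kinds (a) and (b), in which every jointly $(\epsilon,\delta)$-differentially private mechanism has, for some type profile and some player $i$,*
$$
\mathbb E\operatorname{Reg}_i(a)\ge c\,\gamma\min\Big\{n,\ \frac{\sqrt{n\Lambda}\,\log k}\epsilon\Big\}.
$$

Regret $2\gamma n$ is achieved with perfect joint privacy by letting everyone best-respond to a fixed profile. So Theorems 4–6 determine the minimax expected regret over monotone games in this range, up to a constant.

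In the hard instances, the players who have a choice do not interact with one another. Thus, in the worst case, monotone strategic interaction adds only a constant factor to the cost of privacy.

### 4.4. Congestion Games

Here each action is a set of at most $r$ facilities. Facility $e$ has a nondecreasing $\sigma$-Lipschitz latency $f_e$ on $[0,n]$. Let
$$
F_j(y)=\sum_{e\in j}f_e\Big(\sum_{j'\ni e}y_{j'}\Big).
$$
This is a game of kind (b) with $\gamma=r\sigma$. Its logit equilibrium is the stochastic user equilibrium of traffic assignment, which solves a convex program (Fisk, 1980).

**Theorem 7 (Congestion games).** *In such a game, logit play is jointly $(\epsilon,\delta)$-differentially private for every $\tau\ge9r\sigma\Lambda/\epsilon^2$. At this threshold,*
$$
\mathbb E\operatorname{Reg}_i(a)=O\Big(r\sigma\Big(\frac{\Lambda\log k}{\epsilon^2}+\sqrt{n\log k}\Big)\Big).
$$
*If the latencies are also affine, then at this threshold no player can lower her expected cost under $z$ by more than $O(r\sigma\Lambda\log k/\epsilon^2)$ through a unilateral deviation.*

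## 5. Discussion

Like the original algorithm, our mechanisms assume an exact solution of the entropic problem, and we make no claim about running time. Theorem 6 uses type-dependent action sets inside a large set $\mathcal A$. It does not settle the dependence on $\epsilon$, $\delta$ and $k$ when all players share the same $k$ actions. We also do not claim that Theorem 7 is optimal among all mechanisms.

## A. Proof of the Composition Bound (Lemma 1)

*Proof.* Let $s=2\Lambda/\epsilon$ and $Z_i=\log(P_i/Q_i)$, evaluated at a draw from $P_i$. Then
$$
Z_i\le1/s,\qquad\mathbb Ee^{-Z_i}=1,\qquad\mathbb E[Z_i(1-e^{-Z_i})]=J(P_i,Q_i).
$$
Let $\psi(u)=e^{su}-1+s(e^{-u}-1)$. We use the inequality $1-x^{s+1}\le(s+1)(1-x)$ for $x\in[0,1]$.

For $0\le u\le1/s$,
$$
0\le\psi'(u)=se^{su}(1-e^{-(s+1)u})\le3s(s+1)(1-e^{-u}).
$$
For $u\le0$,
$$
0\le-\psi'(u)=se^{-u}(1-e^{(s+1)u})\le s(s+1)(e^{-u}-1).
$$
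Now $\psi(0)=0$, and $|1-e^{-u}|$ increases as $u$ moves away from $0$. Integrating gives $\psi(u)\le3s(s+1)u(1-e^{-u})$ for all $u\le1/s$. Therefore
$$
\mathbb Ee^{sZ_i}=1+\mathbb E\psi(Z_i)\le\exp\big(3s(s+1)J(P_i,Q_i)\big).
$$
Since $s+1\le3\Lambda/\epsilon$, we have $3(s+1)\sum_iJ(P_i,Q_i)\le\epsilon/2$. Independence and Markov's inequality give
$$
P\Big(\sum_iZ_i>\epsilon\Big)\le e^{-s\epsilon/2}=\delta .
$$
Outside this event, $P\le e^\epsilon Q$ pointwise. The hypotheses are symmetric in $P$ and $Q$, so the lemma follows. □

## B. Proofs for Private ERM over the Simplex

### B.1. Proof of Privacy Guarantee (Theorem 1)

*Proof.* The optimality conditions give $\widehat\theta=\operatorname{sm}(g/\lambda)$, where $g=\sum_i\ell'(\langle x_i,\widehat\theta\rangle;y_i)x_i$. Define $g'$ in the same way for a data set that differs in the first record. Put
$$
v=\widehat\theta-\widehat\theta',\qquad J=J(\widehat\theta,\widehat\theta'),\qquad d_i=\ell'(\langle x_i,\widehat\theta\rangle;y_i)-\ell'(\langle x_i,\widehat\theta'\rangle;y_i)\quad(i\ge2).
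$$
Then $g-g'=w+\sum_{i\ge2}d_ix_i$, with $\|w\|_\infty\le2LR$.

As $\ell'$ is nondecreasing and $L_g$-Lipschitz, $d_i\langle x_i,v\rangle\ge d_i^2/L_g$. By (1) and Pinsker's inequality,
$$
\lambda J+\frac1{L_g}\sum_{i\ge2}d_i^2\le-\langle w,v\rangle\le2LR\sqrt J. \tag{4}
$$
Dropping the sum gives $\sqrt J\le2LR/\lambda$. Maximizing $2LRu-\lambda u^2$ over $u$ gives $\sum_id_i^2\le L_g(LR)^2/\lambda$. By Cauchy–Schwarz,
$$
\|g-g'\|_\infty\le2LR+R\sqrt{n\textstyle\sum_id_i^2}\le LR\Big(2+\sqrt{nL_gR^2/\lambda}\Big).
$$
The bound on $D_\infty$ follows from (1). The last claim is Lemma 1 applied to the $m$ draws. □

### B.2. Proof of Tightness (Theorem 2)

*Proof.* The Huber loss has derivative $\ell'(u;y)=\max\{-1,\min\{1,u-y\}\}$. Let $T=N/\lambda\ge1$ and $a=T^{-1/2}$. For $s=\pm1$, take these records:

- $N$ copies of $x=(a,-a,1,-1)$, $y=0$;
- $N$ copies of $x=(0,0,1,1)$, $y=-2$;
- one record $x=(1,-1,0,0)$, $y=2s$;
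- one record with $x=0$, if $n$ is even.

Let $\widehat\theta$ be the minimizer for $s=1$. Put $\rho=\langle(a,-a,1,-1),\widehat\theta\rangle\in[-1,1]$. The loss derivatives of the first three kinds of record are $\rho$, $1$ and $-1$. With $\chi=T\rho$, $\phi=1/\lambda-a\chi$ and $\mu=e^{-T}$, we obtain
$$
\widehat\theta\propto(e^\phi,\ e^{-\phi},\ \mu e^{-\chi},\ \mu e^\chi).
$$
Substituting this into the definition of $\rho$ gives
$$
a\sinh\phi=\mu\sinh\chi+\frac\chi T(\cosh\phi+\mu\cosh\chi). \tag{5}
$$
If $\chi\le0$, the left side is positive and the right side is not. So $\chi>0$.

Suppose $\chi\le\sqrt T/(8\lambda)$. Then $7/(8\lambda)\le\phi\le1$, so the left side of (5) is at least $7/(8\lambda\sqrt T)$. Also $\chi\le T/8$, so $\mu\cosh\chi\le e^{-7T/8}\le1/T$. Using $\sinh\chi\le\chi\cosh\chi$ and $\cosh\phi<2$, the right side is at most $4\chi/T\le1/(2\lambda\sqrt T)$. This is a contradiction, so $\chi>\sqrt T/(8\lambda)$.

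Exchanging coordinates $1\leftrightarrow2$ and $3\leftrightarrow4$ turns the objective for $s=1$ into the objective for $s=-1$. Hence the minimizer $\widehat\theta'$ for $s=-1$ has $\widehat\theta'_4=\widehat\theta_3$, and
$$
\log(\widehat\theta_4/\widehat\theta_4')=2\chi>\sqrt T/(4\lambda).\qquad\square
$$

### B.3. Proof of Utility Guarantee (Theorem 3)

*Proof.* Let $\lambda_0=(144n\Lambda^2/\epsilon^2)^{1/3}$. The assumption $n\epsilon\ge12\Lambda$ gives $\lambda\le n$ and $\epsilon^2\lambda_0^2/(72\Lambda)\ge2$. Thus $m\ge2$, and
$$
b\le6\sqrt n\,\lambda^{-3/2}\le6\sqrt n\,\lambda_0^{-3/2}=\epsilon/(2\Lambda).
$$
Privacy follows from Theorem 1.

For fixed $x$ and fixed data, $\langle x,\theta_{priv}\rangle$ has mean $\langle x,\widehat\theta\rangle$ and variance at most $R^2/m$. Smoothness gives $\mathbb E\mathcal R(\theta_{priv})\le\mathbb E\mathcal R(\widehat\theta)+1/(2m)$.

Replacing one record changes the loss of $\widehat\theta$ at any point by at most $LR\sqrt J\le2/\lambda$. Exchanging a training record with an independent test record then shows that the expected generalization gap is at most $2/\lambda$.

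Finally, entropy lies in $[0,\log p]$. So the empirical risk of $\widehat\theta$ exceeds that of any fixed $\theta\in\Delta$ by at most $\lambda\log p/n$. The expected excess risk is therefore at most
$$
\frac{\lambda\log p}n+\frac2\lambda+\frac1{2m}.
$$
Substituting $\lambda$, and using $1/m=O(\Lambda/(\epsilon\lambda_0)^2)=O((n\epsilon)^{-2/3})$, proves the theorem. □

## C. Proofs for Monotone Games

### C.1. Proof of Privacy Guarantee (Theorem 4)

*Proof.* Let $t,t'$ differ only at player 1, and let $z,z'$ be their logit equilibria. For $i\ge2$, the map $G_i$ and the set $A_{t_i}$ are the same under both profiles. Put
$$
v_i=z_i-z_i',\qquad V=\sum_{i\ge2}J(z_i,z_i').
$$
Pinsker's inequality gives $\sum_{i\ge2}\|v_i\|_1^2\le V$, and hence $\sum_{i\ge2}\|v_i\|_1\le\sqrt{nV}$.

Consider the hybrid profile $\tilde z=(z_1,z_2',\dots,z_n')$, which is feasible for $t$. By (1),
$$
\tau V=-\sum_{i\ge2}\langle G_i(z)-G_i(\tilde z),v_i\rangle-\sum_{i\ge2}\langle G_i(\tilde z)-G_i(z'),v_i\rangle .
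$$
Apply (3) to $z$ and $\tilde z$. The term of player 1 vanishes, so the first expression on the right is at most $\kappa V$.

The profiles $\tilde z$ and $z'$ differ only at player 1. So (2) gives $\|G_i(\tilde z)-G_i(z')\|_\infty\le\gamma$, and the second expression is at most $\gamma\sqrt{nV}$. Since $\tau\ge2\kappa$,
$$
V\le\frac{4\gamma^2n}{\tau^2}\le\frac{4\epsilon^2}{81\Lambda}\le\frac{\epsilon^2}{18\Lambda}. \tag{6}
$$

Next we bound the worst case. For $i\ge2$, (2) and (6) give
$$
\|G_i(z)-G_i(z')\|_\infty\le\gamma+\frac\gamma2\sqrt{nV}\le\gamma+\frac{\gamma^2n}\tau .
$$
By (1) and $\Lambda\le n$,
$$
D_\infty(z_i,z_i')\le\frac{2\gamma}\tau+\frac{2\gamma^2n}{\tau^2}\le\frac{2\epsilon}{9\Lambda}+\frac{2\epsilon^2}{81\Lambda}\le\frac\epsilon{2\Lambda}.
$$
Lemma 1 now applies to $\prod_{i\ge2}z_i$ and $\prod_{i\ge2}z_i'$. □

### C.2. Proof of Utility Guarantee (Theorem 5)

In games of kind (b), the sampled population can be far from its mean in $\ell_1$, so the Lipschitz property alone does not control the bias of the costs. We first show that monotonicity does.

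**Lemma 2.** *Let $F$ be as in (b), and let $a_l\sim z_l$ be independent. Put $Y=\sum_le_{a_l}$, $y=\mathbb EY$ and $D=\mathbb EF(Y)-F(y)$. Then, for every $j\in\mathcal A$,*
$$
|D_j-\langle D,y\rangle/n|\le4\gamma\sqrt n .
$$

*Proof.* Fix $j$. For $\eta\in[0,1]$, let $Y^\eta=(1-\eta)Y+\eta ne_j$ and $y^\eta=\mathbb EY^\eta$.

Replacing $a_l$ by an independent copy changes $F(Y^\eta)$ by at most $\gamma$ in $\ell_\infty$, and makes it independent of $a_l$. Hence $\mathbb E\langle F(Y^\eta),e_{a_l}-z_l\rangle\le2\gamma$. Summing over $l$ gives
$$
\mathbb E\langle F(Y^\eta),Y-y\rangle\le2\gamma n .
$$
For $\eta,\eta'\in[0,1]$, we have $Y^\eta-y^{\eta'}=(1-\eta)(Y-y)+(\eta-\eta')(ne_j-y)$. Monotonicity therefore gives
$$
\begin{aligned}
0&\le\mathbb E\langle F(Y^\eta)-F(y^{\eta'}),Y^\eta-y^{\eta'}\rangle\\
&\le2\gamma n+(\eta-\eta')\langle\mathbb EF(Y^\eta)-F(y^{\eta'}),ne_j-y\rangle .
\end{aligned}
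$$
Take $(\eta,\eta')=(n^{-1/2},0)$, and then $(0,n^{-1/2})$. In both cases $\mathbb EF(Y^\eta)-F(y^{\eta'})$ is within $\gamma\sqrt n$ of $D$ in $\ell_\infty$. Also $\|ne_j-y\|_1\le2n$. The two inequalities together give
$$
n^{-1/2}|\langle D,ne_j-y\rangle|\le4\gamma n,
$$
which is the claim. □

*Proof of Theorem 5.* Fix $i$. For $j\in A_{t_i}$, let $C_j=c_i(j,a_{-i})$ and $M_j=\mathbb EC_j$. There is a number $\xi$, not depending on $j$, such that
$$
|M_j-G_{ij}(z)-\xi|\le5\gamma\sqrt n. \tag{7}
$$
In case (a), $M_j=G_{ij}(z)$. In case (b), $C_j$ is within $\gamma$ of $h(t_i,j)+F_j(Y)$, and Lemma 2 applies.

Each $C_j$ has differences bounded by $\gamma$ in the other players' actions. By McDiarmid's inequality, $C_j-M_j$ is subgaussian with variance proxy $n\gamma^2/4$. Therefore
$$
\mathbb E\max_j(M_j-C_j)\le\gamma\sqrt{\tfrac n2\log k}.
$$
The distribution $z_i$ minimizes $\langle G_i(z),\cdot\rangle$ minus $\tau$ times the entropy, so
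$$
\langle G_i(z),z_i\rangle\le\min_jG_{ij}(z)+\tau\log k. \tag{8}
$$
As $a_i$ is independent of $a_{-i}$,
$$
\mathbb E\operatorname{Reg}_i(a)\le\langle M,z_i\rangle-\min_jM_j+\mathbb E\max_j(M_j-C_j).
$$
Together with (7) and (8), this proves the first bound.

For the second bound, note that $z_{ij}\le\exp\big(-(G_{ij}(z)-\min_{j'}G_{ij'}(z))/\tau\big)$. So with probability at least $1-\beta/2$, every player draws an action whose $G_i$-value is within $\tau\log(2nk/\beta)$ of her minimum. With probability at least $1-\beta/2$, all the at most $nk$ deviations $|C_j-M_j|$ are at most $\gamma\sqrt{\frac n2\log(4nk/\beta)}$. Combining these two events with (7) completes the proof. □

### C.3. Proof of the Lower Bound (Theorem 6)

Let $q=\lfloor n/2\rfloor$. We first prove a bound for $q$ simultaneous selection problems. It adapts the Beta-prior argument of Steinke and Ullman (2017).

Let $B=\max\{1,\lfloor\log_4k\rfloor\}$, so that $B\ge\frac13\log k$. Draw $\pi_{lj}\sim\operatorname{Beta}(B,B)$ independently for $l\in[q]$ and $j\in[k]$. Given $\pi$, draw rows $X^1,\dots,X^N\in\{0,1\}^{q\times k}$ with independent entries $X^i_{lj}\sim\operatorname{Bernoulli}(\pi_{lj})$. Put $S_{lj}=\sum_iX^i_{lj}$.

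**Lemma 3.** *Let $2\le\Lambda\le q/4096$ and $1\le N\le N_0:=\frac B{32}\sqrt{q/\Lambda}$. If $(j_1,\dots,j_q)\in[k]^q$ is a $(\Lambda/2,\,q^{-1/2})$-differentially private function of the rows, then*
$$
\frac1q\sum_l\mathbb E\big[\max_jS_{lj}-S_{l,j_l}\big]\ge\frac N{16}.
$$

*Proof.* We first check that $\mathbb E\max_j\pi_{lj}\ge5/8$. For $k\le3$, the biases are uniform and the mean is at least $2/3$.

For $k\ge4$, view each bias as the median of $2B-1$ uniform variables. It exceeds $3/4$ with probability at least $4^{-B}\ge1/k$. So the maximum exceeds $3/4$ with probability at least $1-1/e$. It is below $1/2$ with probability $2^{-k}\le1/16$. Its mean is therefore at least $\frac12+\frac14(1-\frac1e)-\frac1{32}\ge\frac58$.

By Jensen's inequality, $\mathbb E\max_jS_{lj}\ge5N/8$. If the lemma fails, then
$$
\mathbb E\sum_l(S_{l,j_l}-N/2)>qN/16 .
$$

Define the scores $Z_i=\sum_l(X^i_{l,j_l}-\pi_{l,j_l})$. Given the rows, the output is independent of $\pi$, and the posterior mean of $\pi_{lj}$ is $(B+S_{lj})/(2B+N)$. Hence
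$$
\sum_i\mathbb EZ_i=\frac{2B}{2B+N}\,\mathbb E\sum_l(S_{l,j_l}-N/2)>\frac{BqN}{8(2B+N)}. \tag{9}
$$

Now replace row $i$ in the input by a conditionally independent copy. Given $\pi$, the new output is independent of $X^i$. By Hoeffding's inequality, the score of $X^i$ against this output exceeds $u\ge0$ with probability at most $e^{-2u^2/q}$. Privacy then gives
$$
\Pr[Z_i>u]\le e^{\Lambda/2-2u^2/q}+q^{-1/2}.
$$
Since $Z_i\le q$, we integrate over $[0,q]$, using the trivial bound for $u\le\frac12\sqrt{q\Lambda}$. This yields
$$
\mathbb EZ_i\le\tfrac12\sqrt{q\Lambda}+\sqrt{\pi q/8}+\sqrt q\le2\sqrt{q\Lambda},
$$
where $\pi$ in this display is the circle constant.

Comparing with (9) gives $2B+N>\frac B{16}\sqrt{q/\Lambda}=2N_0$. But $2B\le N_0$ and $N\le N_0$, which is a contradiction. □

*Proof of Theorem 6.* There are two families of types.

- A *chooser* of type $l\in[q]$ has the actions $(l,j)$, $j\in[k]$.
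- A *holder* of type $x\in\{0,1\}^{q\times k}$ has the single action $x$.

Define a matrix $K$ on pairs of actions by
$$
K((l,j),x)=-\gamma x_{lj},\qquad K(x,(l,j))=\gamma x_{lj},
$$
with all other entries zero. Let $c_i(a)=\sum_{i'}K(a_i,a_{i'})$. The matrix $K$ is antisymmetric, and each of its rows takes values in an interval of length $\gamma$. So the game is of kind (a), is of kind (b) with $F(y)=Ky$, and is $0$-monotone in both descriptions.

The assumptions on $\Lambda$ imply $2\le\Lambda\le q/4096$, and hence $N_0\ge2$. Set
$$
\nu=\min\{\lfloor\Lambda/(2\epsilon)\rfloor,q\},\qquad N=\min\{\lfloor N_0\rfloor,\lfloor q/\nu\rfloor\}.
$$
Both are at least 1, and $N\nu\le q$. Use one chooser of each type, and $\nu$ holders of type $X^i$ for each $i\in[N]$. Let all remaining players be holders of type $0$.

Joint privacy makes the choosers' actions $(\epsilon,\delta)$-differentially private in the holders' types. By group privacy, they are $(\nu\epsilon,\nu e^{\nu\epsilon}\delta)$-differentially private in the rows. Here $\nu\epsilon\le\Lambda/2$, and $\nu e^{\nu\epsilon}\delta\le n\sqrt\delta\le q^{-1/2}$.

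The regret of chooser $l$ is $\gamma\nu(\max_jS_{lj}-S_{l,j_l})$. By Lemma 3, some type profile and some chooser have expected regret at least $\gamma\nu N/16$.

If $N=\lfloor q/\nu\rfloor$, then $\nu N\ge q/2$. Otherwise $N=\lfloor N_0\rfloor$ and $\nu<q$, so $\nu\ge\Lambda/(4\epsilon)$ and
$$
\nu N\ge\frac{N_0\Lambda}{8\epsilon}=\frac{B\sqrt{q\Lambda}}{256\,\epsilon}.
$$
The theorem follows from $B\ge\frac13\log k$ and $q\ge n/3$. □

### C.4. Proof for Congestion Games (Theorem 7)

*Proof.* Let $t,t'$ differ at player 1, and define $z,z',V$ as in Section C.1. Let $u_e,u_e'$ be the expected loads of facility $e$ under $z,z'$. Put
$$
d_e=f_e(u_e)-f_e(u_e'),\qquad w_e=\Pr_{z_1}[e\in a_1]-\Pr_{z_1'}[e\in a_1].
$$
Then $\|w\|_2^2\le\|w\|_1\le2r$. As $f_e$ is nondecreasing and $\sigma$-Lipschitz, $d_e(u_e-u_e')\ge d_e^2/\sigma$.

For $i\ge2$, we have $G_{ij}(z)-G_{ij}(z')=\sum_{e\in j}d_e$. Summing (1) over these players gives
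$$
\tau V=-\sum_ed_e(u_e-u_e'-w_e)\le\sqrt{2r}\,\|d\|_2-\frac{\|d\|_2^2}\sigma .
$$
The right side is at most $r\sigma/2$. It is also nonnegative, so $\|d\|_2\le\sigma\sqrt{2r}$. Therefore
$$
V\le\frac{r\sigma}{2\tau}\le\frac{\epsilon^2}{18\Lambda},\qquad D_\infty(z_i,z_i')\le\frac{2\sqrt r\,\|d\|_2}\tau\le\frac{2\sqrt2\,r\sigma}\tau\le\frac\epsilon{2\Lambda}.
$$
Lemma 1 gives joint privacy. Theorem 5 with $\gamma=r\sigma$ gives the regret bound.

If the latencies are affine, then $\mathbb EF(Y)=F(y)$. In the notation of Section C.2, this gives $|M_j-G_{ij}(z)|\le r\sigma$. By (8), a unilateral deviation gains at most $\tau\log k+2r\sigma$ in expectation. □
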